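# The Price of Adaptive Forgetting: Exact Unlearning Rebuilds as Often as Private Learning Needs Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many exact unlearning methods are fast because most deletions leave their learned part unchanged. They pay for a full rebuild only when that part changes. The usual analysis fixes the deletion requests in advance, but real requesters can look at the published model first. We determine how many rebuilds such adaptive requesters can force, for every learning problem with a bounded loss. At constant accuracy and up to a logarithmic factor, the answer is the smaller of the dataset size and the *sample complexity of differentially private learning*. An exact method with $R$ rebuilds yields a private learner with $\tilde O(R+1)$ samples. A private learner with $s$ samples yields an exact method with $O(s)$ rebuilds. Both conversions lose only a constant factor in error, and neither depends on the dimension or needs convexity. For binary classification we obtain a dichotomy: $O(1)$ rebuilds suffice if the Littlestone dimension is finite, and $\Omega(n/\log n)$ are needed otherwise. The general upper bound uses a secret random seed. Without one, the cost can be exponentially larger.

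## 1 Introduction

A deletion is exact when it leaves the model that training on the remaining data would have produced. Bhattacharjee et al. (2026) make a whole pipeline exactly deletable, including model selection and self-training, provided its features are fixed before any data are seen. They identify the weakness of such features as a main limitation.

Learning the features creates two difficulties. Whenever they change, every stored sum built on them must be recomputed. And the published features can tell a requester which deletion would change them. For features made from sampled centres, Bhattacharjee et al. suggest two options: redraw the centres after every request, or protect them, for example with differential privacy. Their remark leads to two questions about exact unlearning in general.

1. Can some other method avoid frequent rebuilds on a problem that is hard to learn privately?
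2. If a problem is easy to learn privately, can rebuilds be made rare while deletion stays exact?

We answer no to the first and yes to the second, with nearly matching bounds. So *the number of rebuilds under adaptive requests is the sample complexity of private learning*.

**No other method exists.** Exactness alone says nothing about privacy, since retraining after every request is always exact. But an exact method that *rarely changes its output* can be turned into a private learner. The learner weights each subset of its sample by how few rebuilds the best requester could still force from it.

**Privacy is enough.** We run a private learner on a small sample, and keep its output for as long as it remains a plausible output on the remaining data. Privacy stops the requester from finding the few records whose deletion would force a change.

**Contributions.**

1. **A lower bound for every exact method** (Theorem 1), including randomised methods with hidden state and unlimited computation.
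2. **A nearly matching upper bound** (Theorem 2), in which every release equals a rerun with the same seed.
3. **The cost of having no secret** (Theorem 3). Selecting among $q$ candidates takes $O(\log q)$ rebuilds with a secret seed and at least $q-1$ without one.
4. **Consequences** for learned centres and for binary classification (Corollary 4).

## 2 Background: exact deletion, its cost, and private learning

**Learning problems.** Records take values in a countable set $\mathcal Z$, and models lie in a countable set $\Theta$. A model may be a predictor, a feature map or a hyperparameter. We fix a loss $\ell:\Theta\times\mathcal Z\to[0,1]$ and a nonempty comparison class $\mathcal H\subseteq\Theta$. For a distribution $P$ on $\mathcal Z$, put
$$L_P(v)=\mathbb E_{z\sim P}\,\ell(v,z),\qquad \operatorname{exc}_P(v)=\Big(L_P(v)-\inf_{h\in\mathcal H}L_P(h)\Big)_+ .$$
A dataset $D$ is a finite nonempty set of records with distinct integer identifiers. Values may repeat. We call $v$ *$\alpha$-good on $D$* if its excess loss under the uniform distribution on $D$ is at most $\alpha$.

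**Methods and requesters.** A method starts on $D_0$ and releases $\theta_0$. Request $t$ removes one record and leaves $D_t$, after which the method releases $\theta_t$. An *adaptive* requester knows the method and $D_0$, and sees each release before choosing the next request. It does not see the method's coins or internal state.

**Exactness.** A method is *exact* if the following holds for every dataset $D$, record $r\in D$ and fixed sequence of further requests. The releases from the deletion of $r$ onwards have the same joint distribution as the releases of a run started on $D\setminus\{r\}$.

This is the deletion form of the retroactivity condition of Kaplan et al. (2026). It holds for any method whose state after a deletion is distributed as a freshly trained state (Ullah & Arora, 2023). It mentions only fixed requests, which makes a lower bound under it stronger.

Our upper bound has a stricter property. A *seeded* method draws a seed $\omega$ before seeing any data and always releases $f_\omega(D_t)$. It therefore agrees with a rerun however the requests are chosen.

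**Cost.** A *rebuild* is a request with $\theta_t\ne\theta_{t-1}$. This is the expensive event in methods that check whether the old model can stay and retrain otherwise (Ginart et al., 2019; Ullah et al., 2021; Tavory et al., 2026). In a pipeline, $\theta$ is the learned feature map, and later stages are updated from stored sums while it stays fixed.

**Private learning.** An algorithm $M$ is $(\varepsilon,\delta)$-private if
$$\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$$
for all $E\subseteq\Theta$ and all samples $X,X'$ that differ in one position (Dwork & Roth, 2014). It has *error $\alpha$* with $s$ samples if $\mathbb E\operatorname{exc}_P(M(X))\le\alpha$ for every $P$, where $X\sim P^s$. Let $N^*(\alpha)$ be the least $s\ge1$ for which a $(1,1/(8s))$-private learner has error $\alpha$. It may be infinite.

## 3 Few rebuilds give a private learner

We describe the construction in two steps and then state the result in words. Appendix A gives the exact statements and Appendix B the proofs.

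**Step 1: score each subset by playing against the method.** Take a subset $S$ of the sample and start the method on it. A requester deletes records until a fixed size is reached. Give the run weight $\tau^{\text{number of rebuilds}}$ for a small $\tau$, and let the requester minimise the expected weight. Write $u_S(v)$ for the part of this minimum that comes from runs whose first release is $v$.

Now add a record $i$. The requester can delete $i$ at once, and exactness then returns it to the game on $S$. Either the model survives this deletion or the weight drops by a factor $\tau$. Hence
$$u_{S\cup\{i\}}(E)\le u_S(E)+\tau\,u_S(\Theta).$$
This is one half of privacy: adding a record creates almost no new weight.

**Step 2: sum over subsets.** We sample a model from a weighted sum of the measures $u_S$. Adding a record only adds terms to this sum, which gives the other half of privacy.

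The inequality above is unavailable for the smallest subsets, where the game has ended. But if there are few rebuilds, the larger subsets outweigh them, because there are exponentially more of them. The same comparison shows that the output generalises.

> **Theorem 1 (informal).** If an accurate exact method makes at most $R$ rebuilds while a constant fraction of a large enough dataset is deleted adaptively, then the problem has a $(1,\delta)$-private learner with $O((R+1)\log(1/\delta))$ samples. Every accurate exact method therefore needs $\tilde\Omega(\min\{n,N^*\})$ rebuilds.

**What it covers.** The proof uses no geometry and no uniform convergence. Sample lower bounds for private learning thus become lower bounds on the cost of exact unlearning.

## 4 A private learner gives few rebuilds

**Step 1: make the weights monotone.** Let $M$ be a private learner with $s$ samples. Let $w_D(v)$ be the probability that $M$ outputs $v$, summed over all $s$-tuples from $D$. Deletions can only lower $w_D$. The seed supplies a stream of random points, and we release the model of the first point under the graph of $w_D$. A rebuild happens when the graph drops below that point.

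**Step 2: bound what the requester can remove.** Deleting a set $F$ lowers $w_D(v)$ by a fraction equal to the posterior probability that the tuple behind $v$ used a record of $F$. Forcing a rebuild is therefore a membership attack on $M$. By privacy, it typically takes $\Omega(n/s)$ deletions. A monotone accuracy filter prevents the requester from steering the method to a bad model.

> **Theorem 2 (informal).** A private learner with $s$ samples gives a seeded method whose releases are all accurate. Against any adaptive requester, it makes $O(1+sm/n)$ expected rebuilds in $m\le n/2$ requests.

**What it relies on.** Agreement with a rerun and accuracy hold even if the seed is revealed. Only the bound on rebuilds needs secrecy. For requests fixed in advance, the same proof works with a non-private learner. So adaptivity replaces the ordinary sample complexity by the private one.

## 5 Consequences

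The table counts rebuilds while a small constant fraction of $n$ records is deleted, at a small constant error.

| Problem | Fixed requests | Adaptive, secret seed | Adaptive, deterministic |
|---|---|---|---|
| Select among $q\ll n$ candidates | $O(\log q)$ | $O(\log q)$ | at least $q-1$ |
| Learn one centre in $d$ dimensions | $O(1)$ | $\tilde\Theta(\min\{n,\sqrt d\})$ | $\tilde\Omega(\min\{n,\sqrt d\})$ |
| Classify, finite Littlestone dimension | $O(1)$ | $O(1)$ | $O(1)$ |
| Classify, finite VC but infinite Littlestone dimension | $O(1)$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

### 5.1 Must the seed be secret?

Bhattacharjee et al. obtain a stronger guarantee for fixed features. Given the whole transcript, each of their releases has the distribution of a fresh retraining. We call this *transcript-exactness*. Deterministic exact methods have it, and a public seed makes a method deterministic. Theorem 2 cannot be extended to this notion.

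> **Theorem 3 (informal).** Every accurate deterministic rule for selecting among $q$ candidates can be made to change its winner on $q-1$ consecutive deletions. Transcript-exact randomisation saves at most a factor of two. Still, a deterministic method with $O(1)$ rebuilds exists whenever some learner outputs one fixed good model with constant probability.

### 5.2 Which problems stay cheap?

Even one learned centre becomes expensive in high dimension. Once $d\ge n^2$, every accurate exact method can be forced to rebuild on an $\Omega(1/\log n)$ fraction of requests.

For binary classification, the cheap classes are exactly those of finite Littlestone dimension. The upper bound here is deterministic and the lower bound covers all exact methods, so this dividing line is the same under every notion of exactness above. Thresholds on the rationals, the splits of a decision tree, fall on the expensive side.

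## 6 Related work

**Exact deletion.** Quantisation (Ginart et al., 2019), coupling of stable learners (Ullah et al., 2021; Ullah & Arora, 2023) and training on a small subsample (Tavory et al., 2026) make rebuilds rare when requests do not depend on the method's randomness. Our bound for fixed requests is a version of these arguments. The closest results to Theorem 2 are those of Ullah and coauthors. We add a cost bound under adaptive requests and a converse for all methods.

**Adaptive requests and privacy.** Gupta et al. (2021) show that adaptive requests break non-adaptive guarantees, and use privacy to recover approximate ones. Chourasia & Shah (2023) show that privacy is necessary under a deletion definition that retraining itself can fail. Kaplan et al. (2026) impose privacy alongside exactness. In our setting retraining is always allowed, and privacy follows from low cost. Cianfarani & Cohen (2026) study how adaptive requesters damage accuracy. Hassidim et al. (2020) and Beimel et al. (2022) use privacy to protect streaming and dynamic algorithms from adaptive inputs.

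**Conversions to privacy.** Private algorithms have been built from robust estimators (Asi et al., 2023), replicable algorithms (Bun et al., 2023), slowly switching online learners (Asi et al., 2024) and evaluations of a function on large subsets (Linder et al., 2025). Our conversion starts from a bound on rebuilds and has nearly linear overhead. Appendix C credits the individual proof tools.

## 7 Limitations

*Cost measure.* We count changes of the released model. This is not a running-time bound for models that are cheap to change, such as ridge regression, or for systems that cache several trained models. *Computation.* The general conversions need not be efficient. *Accuracy.* The two bounds use errors that differ by a constant factor. For small slack $\eta$ they also differ by a factor $1/\eta$, besides the logarithm. *Worst case.* The lower bound uses worst-case datasets, which may repeat values, and a requester who knows them.

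## 8 Conclusion

When requests are fixed in advance, rebuilds are rare for any problem that can be learned from few samples. When requests follow the published model, they are rare precisely when the problem can be learned *privately* from few samples.

## Impact Statement

These results help a provider budget for deletion requests that are chosen to be expensive. Theorem 2 uses a private learner as a component, but it does not make the sequence of releases private or hide who asked.

## References

- Alon, Livni, Malliaris, Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- Asi, Koren, Liu, Talwar. Private online learning via lazy algorithms. NeurIPS 2024.
- Asi, Ullman, Zakynthinou. From robustness to privacy and back. ICML 2023.
- Balle, Barthe, Gaboardi. Privacy amplification by subsampling. NeurIPS 2018.
- Beimel, Kaplan, Mansour, Nissim, Saranurak, Stemmer. Dynamic algorithms against an adaptive adversary. STOC 2022.
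- Bhattacharjee, Farazi, Uddin, Sabrina, Haider. Forgetting by rewriting. arXiv:2611.41496, 2026.
- Bousquet, Elisseeff. Stability and generalization. JMLR 2002.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, Sorrell. Stability is stable. STOC 2023.
- Bun, Livni, Moran. An equivalence between private classification and online prediction. FOCS 2020.
- Chase, Moran, Yehudayoff. Stability and replicability in learning. FOCS 2023.
- Chourasia, Shah. Forget unlearning. ICML 2023.
- Cianfarani, Cohen. Modeling deletion requests in machine unlearning. arXiv:2610.04310, 2026.
- Dixon, Pavan, Vander Woude, Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- Geulen, Vöcking, Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.
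- Ginart, Guan, Valiant, Zou. Making AI forget you. NeurIPS 2019.
- Gupta, Jung, Neel, Roth, Sharifi-Malvajerdi, Waites. Adaptive machine unlearning. NeurIPS 2021.
- Hassidim, Kaplan, Mansour, Matias, Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
- Kamath, Li, Singhal, Ullman. Privately learning high-dimensional distributions. COLT 2019.
- Kaplan, Kohen, Mansour, Nissim, Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.
- Kleinberg, Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM 2002.
- Linder, Raskhodnikova, Smith, Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
- McSherry, Talwar. Mechanism design via differential privacy. FOCS 2007.
- Tavory, Gade, Sarig, Touitou, Guy. Exact unlearning via quantized sufficient statistics. arXiv:2610.07197, 2026.
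- Ullah, Arora. From adaptive query release to machine unlearning. ICML 2023.
- Ullah, Mai, Rao, Rossi, Arora. Machine unlearning via algorithmic stability. COLT 2021.

## Appendix A Formal statements

Throughout, $n\ge2$, $0<\alpha\le1$ and $0<\eta\le1/2$.

**Definition.** A method is *$(n,\eta,\alpha,R)$-lazy* if the following holds for every dataset of size $n$ and every adaptive requester making at most $\eta n$ requests. With probability at least $1/2$, every release $\theta_t$ is $\alpha$-good on $D_t$ and there are at most $R$ rebuilds. Let $R^*(n,\eta,\alpha)$ be the least such integer $R$ over all exact methods.

**Theorem 1.** Suppose an exact method is $(n,\eta,\alpha,R)$-lazy. Let $0<\delta\le\eta/8$ and
$$k_0=\big\lceil 8(R+2)\ln(2/\delta)/\eta^2\big\rceil .$$
If $k_0\le n$, there is a $(1,\delta)$-private learner with error $\alpha+4\eta$ and at most $6k_0$ samples. Consequently, for every $n$,
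$$R^*(n,\eta,\alpha)\ \ge\ \frac{\eta^2K}{48\ln(16K/\eta)}-3,\qquad K=\min\{n,\,N^*(\alpha+4\eta)\}.$$

**Theorem 2.** Let $s=N^*(\alpha)<\infty$. There is a seeded method with these properties.

(a) For almost every seed, $f_\omega(D)$ is $(4\alpha+3\eta)$-good on $D$ for every $D$.

(b) From any dataset of size $n$, any adaptive requester making at most $m\le n/2$ requests causes at most $(87s+8/\eta)\,m/n+3$ rebuilds in expectation.

Consequently,
$$R^*(n,\eta,4\alpha+3\eta)\ \le\ \min\{\eta n,\ 174\,\eta\,N^*(\alpha)+22\}.$$
For requests fixed in advance, (a) and (b) hold with $s$ the sample size of any learner of error $\alpha$, private or not.

In the *selection problem*, $\Theta=\mathcal H=\{0,\dots,q-1\}$, $\mathcal Z=\{0,\frac12,1\}^q$ and $\ell(v,z)=z_v$.

**Theorem 3.**

(a) In the selection problem, let $n\ge q\ge2$ and $\alpha<1/2$. If $f(D)$ is $\alpha$-good for every $D$, then some dataset of size $n$ has $q-1$ consecutive deletions along which $f$ takes $q$ different values. A transcript-exact method whose retraining is $\alpha$-good with probability at least $1/2$ on every dataset makes at least $(q-1)/2$ expected rebuilds on some sequence of $q-1$ deletions.

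(b) In any problem, suppose an algorithm with $s$ samples has the following property for some $\gamma>0$. For every finitely supported $P$, it outputs some fixed $v$ with $\operatorname{exc}_P(v)\le\alpha$ with probability at least $\gamma$. Then a deterministic exact method is always $(4\alpha+3\eta)$-good and makes at most $(2+2/\eta)(1+\eta)^s/\gamma$ rebuilds in any $n/2$ deletions from size $n$.

**Corollary 4.** Fix sufficiently small constants $\alpha,\eta>0$.

(a) Let $\mathcal Z=\{\pm1\}^d$, let $\Theta=\mathcal H$ be the rational points of $[-1,1]^d$, and let $\ell(v,z)=\|v-z\|^2/(4d)$. As $K=\min\{n,\sqrt d\}\to\infty$,
$$\Omega(K/\log K)\le R^*(n,\eta,\alpha)\le O(K\sqrt{\log K}).$$

(b) Let $\mathcal H$ be a countable class of binary classifiers on a countable domain, with 0–1 loss. If its Littlestone dimension is finite, a deterministic exact method, possibly using classifiers outside $\mathcal H$, is always $\alpha$-good and makes $O_{\mathcal H,\alpha}(1)$ rebuilds in any $n/2$ deletions. Otherwise $R^*(n,\eta,\alpha)=\Omega(n/\log n)$ for every countable set of classifiers $\Theta\supseteq\mathcal H$.

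## Appendix B Proofs

For a measure $\mu$ on $\Theta$, write $\mu[g]=\sum_v\mu(v)g(v)$.

### B.1 Proof of Theorem 1

**Restarting.** Suppose a requester deletes a fixed list of records and then follows a deterministic strategy that looks only at releases from the last of these deletions onwards. Those releases are distributed as in a fresh run of that strategy on the remaining data.

To see this, fix a possible sequence of such releases. It determines the strategy's requests. Its probability is therefore the same as under that fixed request sequence. Now apply exactness once for each record in the initial list.

**Parameters.** Put
$$\tau=\delta/2,\quad c=\lfloor n/k_0\rfloor,\quad k=\lfloor n/c\rfloor,\quad j=\lfloor\eta k\rfloor-1,\quad N=3k.$$
Then $k_0\le k\le2k_0$ and $0\le n-ck<c$. Since $\eta k\ge6$, we have $j-1\ge\eta k/2$.

Let the sample be $X=(z_1,\dots,z_N)$, and let
$$\mathcal S=\{S\subseteq[N]:\ k-j\le|S|\le k\}.$$
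*Group $i$* consists of $c$ records with value $z_i$ and identifiers $(i-1)c+1,\dots,ic$. Let $D_S$ be the union of the groups in $S$.

**The game on $S\in\mathcal S$.** Start the method on $D_S$. A strategy deletes one whole group at a time, in order of identifiers, until $k-j$ groups remain. It sees the initial release $v_0$ and the release $v_t$ after the $t$-th group. Let $S_t$ be the set of groups left at that time. The payoff is
$$Y=\tau^{\,|\{t\ge1:\ v_t\ne v_{t-1}\}|}\ \prod_{t\ge0}\mathbf 1[v_t\text{ is }\alpha\text{-good on }D_{S_t}].$$
Define a measure on $\Theta$ by
$$u_S(v)=\inf_{\text{strategies}}\mathbb E\big[Y\,\mathbf 1[v_0=v]\big],$$
where the infimum is over deterministic strategies. It depends only on $S$ and $(z_i)_{i\in S}$. It has mass at most $1$ and is supported on models that are $\alpha$-good on $D_S$.

**Lemma 5.**

(i) If $|S|=k$, then $u_S(\Theta)\ge\tau^R/2$.

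(ii) If $i\notin S$ and both $S$ and $S\cup\{i\}$ lie in $\mathcal S$, then $u_{S\cup\{i\}}(E)\le u_S(E)+\tau u_S(\Theta)$ for every $E\subseteq\Theta$.

*Proof.* Fix $\xi>0$ and positive numbers $\xi_v$ that sum to $\xi$. A strategy sees $v_0$ before it acts. So one strategy $\pi$ can play, on seeing $v_0=v$, within $\xi_v$ of the infimum for $v$. Under $\pi$,
$$\mathbb E\big[Y\mathbf 1[v_0\in E]\big]\le u_S(E)+\xi\qquad\text{for every }E.$$

(i) Add $n-ck$ arbitrary records to $D_S$. Let the requester delete them and then follow $\pi$. It makes fewer than $c(j+1)\le\eta n$ requests. By laziness and restarting, $Y\ge\tau^R$ with probability at least $1/2$. Hence $u_S(\Theta)+\xi\ge\tau^R/2$.

(ii) In the game on $S\cup\{i\}$, delete group $i$ first, ignore $v_0$, and follow $\pi$. Let $Y'$ be the payoff computed from $v_1,v_2,\dots$ alone. By restarting, $(v_1,Y')$ is distributed as the first release and payoff of $\pi$ in the game on $S$. If $v_0=v_1$ then $Y\le Y'$, and otherwise $Y\le\tau Y'$. Thus
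$$Y\mathbf 1[v_0\in E]\le Y'\mathbf 1[v_1\in E]+\tau Y'.$$
Taking expectations gives $u_{S\cup\{i\}}(E)\le u_S(E)+\tau u_S(\Theta)+2\xi$.

Let $\xi\to0$ in both parts. ∎

**The learner.** Set
$$U=\sum_{S\in\mathcal S}2^{-|S|}u_S,\qquad Z=U(\Theta),$$
and output a model drawn from $M_X=U/Z$.

**The smallest subsets have little weight.** Let $b_t=2^{-t}\binom Nt$. Lemma 5(i) gives $Z\ge b_k\tau^R/2>0$. For $0\le a<j$,
$$\frac{b_{k-a-1}}{b_{k-a}}=\frac{2(k-a)}{2k+a+1}\le1-\frac ak .$$
Multiplying these bounds and using $k\ge k_0$,
$$b_{k-j}\le b_k\,e^{-j(j-1)/(2k)}\le b_k\,e^{-\eta^2k/8}\le b_k\tau^{R+2}\le\tau Z.\tag{1}$$

**Privacy.** Fix $i$. Write $U=V_i+W_i$, where $V_i$ sums over the sets that omit $i$ and $W_i$ over those that contain it. The measure $V_i$ does not depend on $z_i$.

In $W_i$, the sets of size $k-j$ contribute at most $b_{k-j}$. To each larger set $S$, apply Lemma 5(ii) with $S\setminus\{i\}$. With (1), this gives
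$$W_i(E)\le\tfrac12V_i(E)+\tfrac\tau2V_i(\Theta)+\tau Z\le\tfrac12V_i(E)+\delta Z.\tag{2}$$

Put $p_i=W_i(\Theta)/Z$. Taking $E=\Theta$ in (2) shows $p_i\le\frac13+\delta$. So $\nu_i=V_i/V_i(\Theta)$ is a well-defined distribution that does not depend on $z_i$. By (2),
$$(1-p_i)\,\nu_i(E)\ \le\ M_X(E)\ \le\ \tfrac32(1-p_i)\,\nu_i(E)+\delta.\tag{3}$$
If $X'$ differs from $X$ only in position $i$, it has the same $\nu_i$. Using the upper bound for $X$, the lower bound for $X'$ and $\delta\le1/16$,
$$M_X(E)\le\frac{3/2}{2/3-\delta}\,M_{X'}(E)+\delta\le e\,M_{X'}(E)+\delta.$$

**Accuracy.** Put $d_i=\frac13+\delta-p_i\ge0$. Every $S\in\mathcal S$ has at least $k-j$ elements, so $\sum_ip_i\ge k-j$. Therefore
$$\sum_{i=1}^Nd_i\le j+3k\delta\le k(\eta+3\delta).\tag{4}$$
Since $1-p_i\le\frac23+d_i$, inequalities (2) and (3) give, for every $E$,
$$\frac{W_i(E)}Z\le\frac{\nu_i(E)}3+\frac{d_i}2+\delta,\qquad \nu_i(E)\le M_X(E)+\frac{3d_i}2+\delta.\tag{5}$$
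The second follows by applying (3) to the complement of $E$.

Fix $P$ and $h\in\mathcal H$, and let $X\sim P^N$. Define
$$\chi(v,z)=1-\mathbf 1[L_P(v)>L_P(h)]\,\big(\ell(v,z)-\ell(h,z)\big)\in[0,2].$$
Its mean over $z\sim P$ is $\bar\chi(v)=1-(L_P(v)-L_P(h))_+\in[0,1]$.

If $u_S(v)>0$, then $v$ is $\alpha$-good on $D_S$, so
$$\sum_{i\in S}\chi(v,z_i)\ge(1-\alpha)|S|\ge k(1-\alpha-\eta).$$
Average this with weights $2^{-|S|}u_S(v)/Z$. Then integrate the first part of (5) over the level sets of $\chi(\cdot,z_i)$:
$$k(1-\alpha-\eta)\le\sum_{i=1}^N\frac{W_i[\chi(\cdot,z_i)]}Z\le\sum_{i=1}^N\Big(\tfrac13\nu_i[\chi(\cdot,z_i)]+d_i+2\delta\Big).$$
Because $\nu_i$ is independent of $z_i$, the second part of (5) gives
$$\mathbb E\,\nu_i[\chi(\cdot,z_i)]=\mathbb E\,\nu_i[\bar\chi]\le\mathbb E\big(M_X[\bar\chi]+\tfrac32d_i+\delta\big).$$
Combining the last two displays with (4) and $N=3k$,
$$1-\alpha-\eta\le\mathbb E\,M_X[\bar\chi]+\tfrac32(\eta+3\delta)+7\delta.$$
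So the output $v$ satisfies
$$\mathbb E\,(L_P(v)-L_P(h))_+\le\alpha+\tfrac52\eta+\tfrac{23}2\delta\le\alpha+4\eta.$$
Letting $L_P(h)$ approach its infimum proves the first claim.

**The bound on $R^*$.** Take $R=R^*(n,\eta,\alpha)$ and $\delta=\eta/(8K)$. Suppose $6k_0<K$. Then $k_0\le n$, and the learner above uses $N<K$ samples with $\delta\le1/(8N)$. This contradicts $K\le N^*(\alpha+4\eta)$. Hence
$$K\le6k_0\le48(R+3)\ln(16K/\eta)/\eta^2.\qquad∎$$

### B.2 Proof of Theorem 2

If $4\alpha+3\eta\ge1$, a constant model suffices, so assume otherwise. Let $M$ be the private learner, applied to the values of records. Define
$$w_D(v)=\sum_{(r_1,\dots,r_s)\in D^s}\Pr[M(r_1,\dots,r_s)=v],$$
$$\Gamma_D(v)=|D|-\sum_{r\in D}\ell(v,r)+\inf_{h\in\mathcal H}\sum_{r\in D}\ell(h,r).$$
The measure $w_D$ has mass $|D|^s$, and a deletion cannot increase $w_D(v)$. A deletion lowers $\Gamma_D(v)$ by an amount in $[0,2]$.

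**The filter.** Split the dataset sizes into *blocks* $[a,(1+\eta)a)$, where $a$ ranges over the powers of $1+\eta$. For $D$ in the block starting at $a$, say that $v$ *passes on $D$* if
$$\Gamma_D(v)\ge(1-4\alpha-2\eta)a.$$
We use two facts.

- **(F1)** A passing model has excess loss at most $1-\frac{1-4\alpha-2\eta}{1+\eta}\le4\alpha+3\eta$ on $D$.
- **(F2)** A model that is $4\alpha$-good on $D$ passes on every subset of $D$ in the same block. Indeed, $\Gamma_D(v)\ge(1-4\alpha)a$, and such a subset omits fewer than $\eta a$ records.

**The method.** Give $\Theta\times(0,\infty)$ the product of counting and Lebesgue measure. Let
$$Q_D=\{(v,y):\ v\text{ passes on }D,\ 0<y\le w_D(v)\}.$$
Within a block, $Q_D$ shrinks under deletions. A uniform tuple from $D^s$ is an i.i.d. sample from $D$. So by Markov's inequality and (F2), the measure of $Q_D$ lies between $\frac34|D|^s$ and $|D|^s$.

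The seed holds one independent Poisson process per block. Its points $(v,y)$ arrive over time at unit rate per unit measure. Let $f_\omega(D)$ be the model of the first point in $Q_D$, in the process for the block of $D$. There are countably many datasets, so almost surely this is defined for all of them. Part (a) follows from (F1).

**Durable points.** Put $g=\lfloor n/(16es)\rfloor$. Call a point *durable for $D$* if it lies in $Q_{D\setminus F}$ whenever $F\subseteq D$, $|F|\le g$, and $D\setminus F$ is in the block of $D$.

**Lemma 6.** If $|D|\ge n/2$, a uniform point of $Q_D$ is durable with probability at least $1/2$.

*Proof.* First draw $(v,y)$ uniformly from the larger region $\{0<y\le w_D(v)\}$. For each $v$, let $F(v)$ minimise $w_{D\setminus F}(v)$ over $|F|\le g$. For $\mathbf r$ uniform on $D^s$,
$$\Pr\big[y>w_{D\setminus F(v)}(v)\big]=\sum_v\frac{w_D(v)-w_{D\setminus F(v)}(v)}{|D|^s}=\Pr\big[r_i\in F(M(\mathbf r))\text{ for some }i\big].$$
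Let $\mathbf r'$ be $\mathbf r$ with position $i$ redrawn independently. Condition on both tuples, apply privacy to the set $\{v:r_i\in F(v)\}$, and average:
$$\Pr[r_i\in F(M(\mathbf r))]\le e\Pr[r_i\in F(M(\mathbf r'))]+\frac1{8s}\le\frac{eg}{|D|}+\frac1{8s}\le\frac1{4s}.$$
So $y>w_{D\setminus F(v)}(v)$ with probability at most $1/4$. Also, $v$ fails to be $4\alpha$-good with probability at most $1/4$. Outside these two events the point is durable, by (F2). Durable points lie in $Q_D$, so conditioning on $Q_D$ cannot lower their probability. ∎

**Counting rebuilds.** Say that a *draw* occurs at the start, whenever the block changes, and whenever the current point leaves $Q_{D_t}$. Every rebuild is a draw other than the first.

Given the past, each draw is uniform on the current region. At the start of a block this holds because that block's process has not been used. From then on, only its points in the block's first region matter. In order of arrival they form an i.i.d. uniform sequence, which we reveal one point at a time. The revealed points, the earlier blocks and the requester's coins determine all requests up to the next draw. Since the regions shrink, no revealed point is eligible at that draw. So the draw is the first unrevealed point in the current region, which is uniform on it.

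By Lemma 6, the expected number of draws is at most twice the expected number of durable draws. A durable draw is either the last draw in its block, or is followed by at least $g+1$ requests up to the next draw. The number of blocks met is
$$B\le2+\frac{\ln(n/(n-m))}{\ln(1+\eta)}\le2+\frac{4m}{\eta n}.\tag{6}$$
The expected number of rebuilds is thus at most
$$2\Big(\frac m{g+1}+B\Big)-1\le\Big(32es+\frac8\eta\Big)\frac mn+3.$$
This proves (b), since $32e<87$. For $m\le\eta n$ the bound is at most $87\eta s+11$, and Markov's inequality gives $R^*\le174\eta s+22$. There are never more than $\eta n$ rebuilds.

**Fixed requests.** Here a draw need only survive the next $g$ requests. They form a set $F$ that does not depend on the drawn point. So $\Pr[r_i\in F]\le g/|D|$ without privacy, and the rest of the proof is unchanged. ∎

### B.3 Proof of Theorem 3

*(a)* For $x\in[0,n+1]^{q-1}$, define a dataset $D(x)$. It contains record $t\in[n]$ unless some coordinate of $x$ equals $t$. On record $t$, candidate $0$ has loss $1/2$, and candidate $i\ge1$ has loss $\mathbf 1[x_i<t]$. The dataset is nonempty because $n\ge q$.

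Cut the cube into unit cells. The dataset is constant on each relatively open face, and has $n$ records on each full-dimensional cell. Passing from a face to one of its facets deletes at most one record and changes no other.

Label each vertex $x$ of the barycentric subdivision by $f(D(x))$.

- If $x_i=0$, candidate $i$ has loss $1$ on every record, so the label is not $i$.
- If some $x_i=n+1$, candidate $i$ has loss $0$ on every record, so the label is not $0$.

Radial rescaling maps the cube onto the simplex $\{x\ge0,\ \sum_ix_i\le1\}$ and turns these into the boundary conditions of Sperner's lemma. So some simplex of the subdivision carries all $q$ labels. Its vertices correspond to a chain of faces, from a full cell down to a point, each a facet of the previous one. Consecutive datasets in the chain have different labels, so they differ by exactly one deletion.

Now take a transcript-exact method. Let $f(D)$ be the model that retraining outputs with probability above $1/2$, if there is one, and a best candidate otherwise. In both cases $f(D)$ is $\alpha$-good, so we obtain a chain as above.

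Consecutive releases on this chain are independent. If either has no outcome of probability above $1/2$, they agree with probability at most $1/2$. Otherwise they have different such outcomes, with probabilities $x,y>1/2$. They then agree with probability at most $x(1-y)+(1-x)y<1/2$. So each of the $q-1$ deletions is a rebuild with probability at least $1/2$.

*(b)* Again assume $4\alpha+3\eta<1$. Use the blocks, filter and weights of B.2 with the given algorithm. In the block starting at $a$, let
$$C_D=\{v:\ v\text{ passes on }D,\ w_D(v)\ge\gamma a^s\}.$$
This set is nonempty by the hypothesis and (F2). It has at most $(1+\eta)^s/\gamma$ members and shrinks within a block. Release its first member in a fixed order of $\Theta$. Within a block, a model that is replaced never returns. Now (6) gives the count and (F1) the accuracy. ∎

The $O(\log q)$ entries of the table follow from Theorem 2. The exponential mechanism (McSherry & Talwar, 2007) and Hoeffding's inequality give $N^*(\alpha)=O(\log q/\alpha^2)$ for selection.

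### B.4 Proof of Corollary 4

We use four published results.

1. Running a $(1,\delta)$-private learner on a random $1/t$ fraction of a sample $t$ times larger is $(\ln(1+(e-1)/t),\delta)$-private (Balle et al., 2018). Its error is unchanged.
2. There is $c>0$ such that a $(c,c/s)$-private estimator with $s$ samples and expected squared error at most $cd$ for the mean of every distribution on $\{\pm1\}^d$ needs $s\ge c\sqrt d$ (Kamath et al., 2019).
3. There is $c>0$ such that, for every $s$, no class of infinite Littlestone dimension has a $(0.1,c/(s^2\log s))$-private learner with $s$ samples that reaches error $1/16$ with probability $15/16$ on all realisable distributions. This includes improper learners (Alon et al., 2019).
4. For a class of finite Littlestone dimension and any $\beta>0$, there are $s$, $\gamma>0$ and an algorithm with $s$ samples that, on every realisable distribution, outputs some fixed classifier of error at most $\beta$ with probability at least $\gamma$ (Bun et al., 2020).

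*(a)* The excess loss of $v$ is $\|v-\mathbb Ez\|^2/(4d)$. Apply Theorem 1 with $\delta=K^{-3}$. If $k_0\le K$, we obtain a private estimator with $O(k_0)$ samples, and results 1 and 2 give $k_0=\Omega(\sqrt d)$. So $k_0=\Omega(K)$ in every case, and $R^*=\Omega(K/\log K)$.

Conversely, the Gaussian mechanism, followed by clipping and rounding, has error $O(1/s+d\log s/s^2)$. So $N^*(\alpha/7)=O(\sqrt{d\log d})$. Apply Theorem 2(a) and (b) with both parameters equal to $\alpha/7$ and $m=\lfloor\eta n\rfloor$. Markov's inequality and $R^*\le n$ finish the bound.

*(b)* Suppose the Littlestone dimension is infinite and $\alpha+4\eta\le1/256$. Apply Theorem 1 with $\delta=n^{-3}$. If $k_0\le n$, we obtain a private learner with $O(n)$ samples and error $1/256$. By Markov's inequality and result 1, this contradicts result 3 for large $n$. Hence $k_0>n$ and $R^*=\Omega(n/\log n)$.

Suppose the dimension is finite, and put $\beta=\alpha/7$. Toss a fair coin to choose between a fixed classifier and the algorithm of result 4, extended by a fixed output on non-realisable samples. Given a finitely supported $P$, let $h$ be a best classifier in $\mathcal H$, and let $A$ be the set of examples it labels correctly.

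- If $P(A)<\beta$, every classifier has excess loss below $\beta$, including the fixed one.
- Otherwise the whole sample lies in $A$ with probability at least $\beta^s$. It is then drawn from the realisable distribution $P(\cdot\mid A)$. The frequent output for that distribution has loss at most $L_P(h)+\beta$ under $P$.

In both cases one fixed model of excess loss at most $\beta$ is output with probability at least $\beta^s\gamma/2$. Apply Theorem 3(b) with both parameters equal to $\beta$. The resulting method uses countably many classifiers, since there are countably many datasets. ∎

## Appendix C Prior art for each result

| Result | Known ingredients | What is added here |
|---|---|---|
| Theorem 1 | Exponential weighting (McSherry & Talwar, 2007); privacy from large subsets (Linder et al., 2025); generalisation from stability (Bousquet & Elisseeff, 2002) | The requester's game value as the weight, Lemma 5, and the nearly linear conversion |
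| Theorem 2 | Correlated sampling (Kleinberg & Tardos, 2002); the shrinking dartboard (Geulen et al., 2010); coupling for deletion (Ullah et al., 2021); privacy against adaptive inputs (Hassidim et al., 2020; Gupta et al., 2021) | The adaptive rebuild bound with equality to a rerun, and the monotone filter |
| Theorem 3 | Topological lower bounds for replicability (Chase et al., 2023; Dixon et al., 2023); global stability (Bun et al., 2020) | A fully labelled simplex realised as consecutive deletions, and the deterministic method |
| Corollary 4 | The four results quoted in B.4 | Their transfer to the cost of exact unlearning |
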